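# AsySQN Revisited: Local Quasi-Newton Steps Can Diverge or Stall When Parties Have Unbalanced Speeds

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL), the AsySQN framework lets every party run damped L-BFGS on its own features at its own pace. Its convergence theory assumes bounds on the eigenvalues of the resulting matrices and then takes a small learning rate $\gamma$. We show that this assumption cannot be removed, even for ridge regression with exact gradients.

With memory one and the standard form of the damping, we give a single six-feature problem on which the method diverges from an open cone of starting points for *every sufficiently small* $\gamma$. The loss is repeatedly multiplied by $\Omega(\gamma^{-2})$ within $1/\gamma$ rounds. For every memory size and every $\gamma\le 1/7$, we also give a one-sample problem and a starting point at which a party running at half speed freezes, so that almost all of the initial error remains forever. Finally, we show that a change of scaling, with no extra communication, restores convergence on smooth strongly convex problems for arbitrary speeds, given exact gradients, bounded staleness and small $\gamma$.

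## 1 Introduction

In VFL, several organizations hold different features of the same samples and train one model together. Two costs dominate in practice: communication between the parties, and the time that fast parties spend waiting for slow ones.

Quasi-Newton methods have been proposed to reduce the first cost (Yang et al., 2019) and asynchronous updates to reduce the second (Gu et al., 2020). Zhang et al. (2021) combine the two in AsySQN. Each party builds an L-BFGS matrix $H$ from its own steps $s$ and its own gradient differences $y$. Damping in the style of Powell (1978) and Wang et al. (2017) keeps $H$ positive definite. All three of their convergence theorems rest on their Assumption 3.2,
$$\sigma_1I\preceq H\preceq\sigma_2I,\tag{1}$$
and choose the learning rate in terms of $\sigma_1$ and $\sigma_2$.

For centralized L-BFGS on a smooth strongly convex function, (1) can be proved, because $y$ is the response of the gradient to $s$ (Liu and Nocedal, 1989; Byrd et al., 2016). In VFL, however, $y$ also records the moves of the other parties. The natural improvement of the AsySQN theorems would be to prove (1), or to do without it.

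Earlier negative results do not decide whether this is possible. The round lower bound of Chen et al. (2016) for feature-partitioned problems is compatible with linear convergence. Inconsistent pairs caused by changing mini-batches are a known hazard (Berahas et al., 2016), but exact gradients remove that source of error. The BFGS counterexamples of Dai (2002) and Mascarenhas (2004) are nonconvex. The DFP counterexample of Liu et al. (2026) is strongly convex, but its objective is interpolated along a prescribed trajectory. Closest to our stalling example is the work of Asl and Overton (2018), where scaled memoryless BFGS stops at a non-optimal point of a nonsmooth function.

We show that the improvement is impossible, and that the obstruction already appears on quadratics. Our contributions are as follows.

- **Divergence for all small learning rates.** With memory one and standard damping, AsySQN diverges on a ridge regression problem shared by four parties of speeds $1,1,2,3$. Neither the problem nor the open set of bad starting points depends on $\gamma$ (Theorem 1).
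- **Stalling for every memory size.** For $\gamma\le1/7$, two parties of speeds $1$ and $2$ can converge to a wrong model, from a specially chosen starting point. The example covers AsySQN-SGD, -SVRG and -SAGA with any batch size (Theorem 2).
- **A local repair.** A different scaling gives global convergence with exact gradients and bounded staleness. It needs no lower eigenvalue bound and no bound on the speed ratios (Theorem 3).

## 2 Methodology

In this section we state the problem, the AsySQN update and the repaired update. All computations are in exact arithmetic.

### 2.1 Problem Formulation

The model $w=(w_1,\dots,w_q)$ is split among $q$ parties. Our examples are ridge regression problems,
$$f(w)=\frac1{2n}\sum_{i=1}^n(x_i^\top w)^2+\frac\mu2\|w\|^2,\tag{P}$$
with zero labels, so that $w^*=0$ and $f(w^*)=0$. Every quadratic $\frac12w^\top Aw$ on $\mathbb R^d$ with $A\succ0$ has this form. Take $0<\mu<\lambda_{\min}(A)$ and use the rows of $\sqrt d\,(A-\mu I)^{1/2}$ as samples.

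The parties use exact block gradients. The SGD, SVRG and SAGA estimators all equal the exact gradient when the batch is the whole training set. When $n=1$, they do so for every batch size.

### 2.2 The AsySQN Update

Fix a party and put $c=0.3$. At its $k$-th update the party reads its block gradient $g_k$ and moves by $s_k=-\gamma H_kg_k$. Let $y_k=g_{k+1}-g_k$. We call the pair $(s_k,y_k)$ *positive* if $s_k^\top y_k>0$.

Given a floor $\delta>0$ and the latest pair $(s,y)=(s_{k-1},y_{k-1})$, the party computes
$$\Gamma_k=\max\Big\{\frac{\|y\|^2}{s^\top y},\,\delta\Big\},\qquad \hat y_{k-1}=\theta y+(1-\theta)\Gamma_ks,\tag{2}$$
where $\Gamma_k=\delta$ if the pair is not positive, and
$$\theta=\begin{cases}\dfrac{(1-c)\Gamma_k\|s\|^2}{\Gamma_k\|s\|^2-s^\top y}&\text{if }s^\top y<c\,\Gamma_k\|s\|^2,\\[2mm]1&\text{otherwise.}\end{cases}$$
The matrix $H_k$ is obtained from $I/\Gamma_k$ by applying
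$$H\leftarrow\Big(I-\frac{s\hat y^\top}{s^\top\hat y}\Big)H\Big(I-\frac{\hat ys^\top}{s^\top\hat y}\Big)+\frac{ss^\top}{s^\top\hat y}\tag{3}$$
with the last $\min\{m,k\}$ pairs $(s_j,\hat y_j)$, oldest first. The first step uses $H_0=I/\Gamma_0$, where $\Gamma_0\ge\delta$ is arbitrary. After a zero step, the party clears its memory and uses $H_0$ again.

We call (2) the *standard* damping. It is the form used by Wang et al. (2017), and it gives $s^\top\hat y=c\,\Gamma_k\|s\|^2$ whenever $\theta<1$. The formula printed by Zhang et al. (2021) computes $\theta$ from $\Gamma_k$ but has $\Gamma_{k-1}s$ in place of $\Gamma_ks$ in $\hat y_{k-1}$. We call that the *lagged* damping. Theorem 1 concerns the standard form only. Theorem 2 covers both forms.

### 2.3 A Rescaled Update

The *rescaled update* makes two changes to the standard one. First, it uses
$$\Gamma_k=\max\{\|y\|/\|s\|,\ \delta\}\tag{4}$$
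whatever the sign of $s^\top y$. Second, it sets $H_k=\widehat H_k/\Gamma_k$, where $\widehat H_k$ is obtained from $I$ by applying (3) with the normalized pairs $(s_j,\hat y_j/\Gamma_{j+1})$. For $m=1$ the second change has no effect.

The ratio $\|s\|/\|y\|$ is the step size studied by Dai et al. (2015). The normalization is a form of self-scaling (Oren and Luenberger, 1974).

## 3 Convergence Analysis

This section states the results. The proofs are in the appendices.

### 3.1 Preliminaries

Our examples use the following periodic schedule.

**Definition 1.** A party of speed $1$ is *slow*, and a party of integer speed $R\ge2$ is *fast*. In each *round*, the slow parties first read the same model and update once. Each fast party then reads and updates $R$ times in succession.

The positive result allows much more general schedules. We write $w_t$ for the model after $t$ updates in total.

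**Assumption 1.** The function $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2.** Every party updates infinitely often. The model read for update $t$ is $w_t$ with some of the preceding $\tau_1$ updates omitted.

Both of our examples satisfy these assumptions with $\tau_1\le1$.

### 3.2 Divergence and Stalling

**Theorem 1.** *There exist a positive definite $6\times6$ matrix $A$, a nonempty open cone $U\subset\mathbb R^6$, and constants $\gamma_0,c_0>0$ with the following property. Let $\Gamma_0\ge\delta>0$ and $f(w)=\frac\delta2w^\top Aw$. Let two slow parties hold two features each, and let two fast parties of speeds $2$ and $3$ hold one feature each.*

*For every $\gamma\in(0,\gamma_0]$ and every $w_0\in U$, AsySQN with $m=1$, standard damping and exact gradients satisfies $f(w_t)\to\infty$. Moreover, the run splits into phases of at most $1/\gamma$ rounds, and each phase multiplies $f$ by at least $c_0/\gamma^2$.*

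**Remark 1.** In this example the fast parties sweep the gradient of a slow party past the origin. While that gradient shrinks, $\Gamma_k$ grows and the slow party nearly stops. At the closest approach, $s^\top y$ changes sign. The sweep advances by $O(\gamma)$ per round, so the first non-positive pair has a cosine of size $O(\gamma)$. Rule (2) then resets $\Gamma_k$ to $\delta$, and (3) creates an eigenvalue of order at least $\gamma^{-2}$. The resulting step has length $\Omega(1/\gamma)$ and starts the same process at the other slow party.

Thus any $\sigma_2$ valid in (1) grows as $\gamma$ decreases, and choosing $\gamma$ small in terms of $\sigma_2$ is circular.

**Theorem 2.** *Fix $m\ge1$, $\Gamma_0\ge\delta>0$ and $\epsilon\in(0,1)$. Let $0<\gamma\le1/7$ for standard damping, or $0<\gamma\le1/20$ for lagged damping. Let one slow party hold two features, and let one fast party of speed $2$ hold one feature.*

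*There exist an instance of (P) with $n=1$ and a starting point $w_0\ne0$ such that the AsySQN iterates converge and*
$$f(w_t)-f(w^*)\ge(1-\epsilon)\big(f(w_0)-f(w^*)\big)\qquad\text{for all }t.$$

**Remark 2.** This example has no sampling noise and no stale reads. The slow party attributes the fast party's progress to its own steps. With standard damping, it therefore raises $\Gamma_k$ by a factor close to $2-\gamma$ in every round after the first. Hence $H_k\to0$, and no $\sigma_1>0$ satisfies (1). Unlike in Theorem 1, the problem and its condition number depend on the parameters.

### 3.3 Convergence of the Rescaled Update

**Theorem 3.** *Under Assumptions 1 and 2, let every party use the rescaled update with exact gradients, and let*
$$0<\gamma\le\frac{\delta}{23^m\,L\,(2\tau_1+1)}.$$
*Then $w_t\to w^*$ from every starting point.*

**Remark 3.** One can also enforce (1) by rejecting all pairs outside a fixed two-sided window, as in Li (2026). Theorem 3 rejects no pair with $s\ne0$ and allows $H_k$ to become arbitrarily small. It asserts convergence only, with no rate.

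## 4 Conclusion

The convergence theorems for AsySQN cannot be made unconditional. On ridge regression with unbalanced speeds, the method can stall for every memory size. With memory one and standard damping, it can diverge from an open set for every sufficiently small learning rate. The rescaled update removes both failures for small learning rates and exact gradients. We do not know whether the open-set divergence persists for larger memory or for lagged damping.

## Appendix A: Proof of Theorem 1

We first describe a fast party (Lemma 1) and a slow party (Lemma 2), both with standard damping. We write $\cos(x,x')$ for the cosine of the angle between two vectors.

**Lemma 1.** *Let $f$ be quadratic and $\gamma<1$. Consider a fast party of speed $R$ that holds one feature, has curvature $a>c\delta$, and is not coupled to any other fast party. All its updates have $0<H\le1/(c\delta)$. Each update other than the first of a round multiplies its gradient by $1-\gamma$.*

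*In any round except the very first, let $g$ be its gradient at the start, and let $d$ be the change caused by the slow parties. Then its gradient at the end of the round is $(1-\gamma)^Rg+e$, where $|e|\le(1+2a/(c\delta))|d|$.*

*Proof.* In one dimension, (2) and (3) give $H=1/\max\{y/s,c\delta\}$. Between two updates of the same round we have $y=as$. So $H=1/a$, unless both $s$ and the gradient are zero. This proves the first two claims.

At the first update of the round, the stored step is $s=-\gamma g/(a(1-\gamma))$, and $y=as+d$. If $g\ne0$, then $|aH-1|\le|d|/(c\delta|s|)$. Hence in all cases $\gamma|g|\,|aH-1|\le a|d|/(c\delta)$. The new gradient $(1-\gamma aH)(g+d)$ is therefore within $(1+2a/(c\delta))|d|$ of $(1-\gamma)g$. The remaining updates contract this error. ∎

Now let $m=1$, and consider a party with two features and latest pair $(s,y)$. Choose an orthonormal frame with $e_1=s/\|s\|$ and
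$$y=\Gamma\|s\|(\alpha e_1+\beta e_2),\qquad\beta\ge0.$$
Then $\hat y=\Gamma\|s\|(\hat\alpha e_1+\theta\beta e_2)$, where $\hat\alpha=\max\{\alpha,c\}$, and $\theta=(1-c)/(1-\alpha)$ if $\alpha<c$. Formula (3) becomes
$$\Gamma H=\frac{e_1e_1^\top}{\hat\alpha}+(e_2-De_1)(e_2-De_1)^\top,\qquad D=\frac{\theta\beta}{\hat\alpha}.\tag{5}$$

**Lemma 2.** *Suppose the pair is positive. For $g\neq0$, put $b=\cos(s,y)$ and $p=\cos(-g,y)$.*

1. *$I/(2\Gamma)\preceq H\preceq7I/\Gamma$ and $1/\Gamma\le\min\{1/\delta,\|s\|/\|y\|\}$. In particular, $\cos(Hg,g)\ge1/14$.*
2. *$\|Hy\|\le\|s\|$.*
3. *If $p\ge0$ and $\cos(-g,s)\ge0$, then $\cos(-Hg,y)\ge\frac1{14}\min\{p,\cos(-g,s)\}$.*
4. *If $\Gamma=\|y\|^2/s^\top y$, then $\cos(-Hg,y)=\kappa p+e$, where $\frac1{14}\le\kappa\le14$ and $|e|\le(1+14|p|)\min\{b/2,3b^3\}$.*

*Proof.* (1) We have $\Gamma\ge\|y\|^2/s^\top y\ge\|y\|/\|s\|$. The first of these inequalities says $\beta^2\le\alpha(1-\alpha)$, which gives $D^2\le1/\hat\alpha-1$ both for $\alpha\ge c$ and for $\alpha<c$. So $\Gamma H$ has determinant $1/\hat\alpha$ and trace at most $2/\hat\alpha$. Its eigenvalues therefore lie in $[1/2,2/c]$.

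(2) If $\alpha\ge c$, then $Hy=s$. Otherwise put $x=\alpha/c$ and $\omega=(1-x)/(1-\alpha)\in(0,1)$. By (5),
$$\frac{Hy}{\|s\|}=\frac{\alpha-\omega\theta\beta^2}{c}\,e_1+\omega\beta\,e_2.$$
Since $\theta\beta^2\le(1-c)\alpha$, the first coefficient lies in $[\alpha,x]$. Also $\omega^2\beta^2\le1-x$. The squared norm is thus at most $x^2+1-x\le1$.

(3) Let $\nu=y/\|y\|$ and $h=-g/\|g\|$. The computation in (2) shows that $H\nu=a_1\nu+a_2e_1$ with $a_1,a_2\ge0$. Moreover $a_1+a_2\ge\|H\nu\|\ge\|Hh\|/14$. The claim follows from $\cos(-Hg,y)=h^\top H\nu/\|Hh\|$.

(4) Put $\bar b=\sqrt{1-b^2}$. Then $\alpha=b^2$, $\beta=b\bar b$ and $\nu=be_1+\bar be_2$. With $\nu_\perp=\bar be_1-be_2$, formula (5) gives
$$\rho:=\frac{\nu_\perp^\top H\nu}{\nu_\perp^\top H\nu_\perp}=\begin{cases}\dfrac{b\bar b}{1+\bar b^2}&\text{if }b^2\ge c,\\[3mm]\dfrac{(1-c)b^3}{\bar b\,(c+(1-c)b^2)}&\text{if }b^2<c.\end{cases}$$
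In both cases $0\le\rho\le\min\{b/2,3b^3\}$. For the second case, note that $\rho/b$ increases with $b$ and tends to $\sqrt{1-c}/(2-c)<1/2$ as $b^2\to c$.

Write $h=p\nu+p'\nu_\perp$. Then the stated identity holds with $\kappa=\nu^\top H\nu/\|Hh\|$ and $e=\rho\,p'\,\nu_\perp^\top H\nu_\perp/\|Hh\|$. Finally,
$$|p'|\,\nu_\perp^\top H\nu_\perp\le\|Hh\|+|p|\,\|H\|\le(1+14|p|)\|Hh\|.\qquad∎$$

**Proof of Theorem 1.**

*Step 1: the problem.* For $i\in\{1,2\}$, write $j=3-i$. Slow party $i$ holds $(u_i,v_i)$. The fast parties hold $z_1$ (speed $2$) and $z_2$ (speed $3$). With $K=100$, let
$$F=0.1v_1v_2+\sum_{i=1}^2\Big[\tfrac12(Nu_i^2+v_i^2+z_i^2)+Ku_iv_i+0.9z_i(Ku_i+v_i)+Ku_j(z_i+0.1v_i)\Big].$$
On the subspace $u_1=u_2=0$ this form is positive definite, because $1-0.9^2>0.1$. Fix $N$ so large that $F$ is positive definite. The block gradients are
$$\begin{aligned}g^i&=\big(Nu_i+K(v_i+0.9z_i+z_j+0.1v_j),\ \ v_i+Ku_i+0.9z_i+0.1(Ku_j+v_j)\big),\\ \varphi_i&:=\partial F/\partial z_i=z_i+0.9(Ku_i+v_i)+Ku_j.\end{aligned}\tag{6}$$

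We choose a small absolute constant $\eta>0$, and then $\gamma_0$ sufficiently small in terms of $\eta$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ below are absolute.

Define $f(w)=\delta F(Sw)$, where $S$ multiplies the slow coordinates by $\sqrt\eta$ and fixes the fast ones. In the variables $Sw$, the algorithm is AsySQN applied to $F$, with floor $1/\eta$ for the slow parties and floor $1$ for the fast ones. Each initial scaling is still at least the corresponding floor. We work in these variables.

At the start of a round, say that the run is in *position $i$* if the following hold:

- $|u_i|<l_i\eta|v_i|$, where $l_1=1$ and $l_2=1.43$;
- the other four coordinates are smaller than $\eta^2|v_i|$ in absolute value;
- the pairs that the two slow parties are about to use are positive, or this is the first round.

Let $U$ be the set of starting points in position $1$. It is a nonempty open cone. We show that position $i$ leads to position $j$ within $1/\gamma$ rounds, on a scale larger by a factor $\Omega(\eta/\gamma)$.

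The algorithm commutes with multiplication of the whole trajectory by a nonzero scalar. We may therefore assume $(u_i,v_i)=(\tau,1)$ and number the rounds from $0$. Let $R$ and $R'$ be the speeds of $z_i$ and $z_j$.

*Step 2: both slow parties freeze.* Let $\bar k$ be the last $k$ with $e^{-R\gamma k}\ge0.87$, so that $\bar k\le0.07/\gamma$. Call round $k$ *regular* if $k\le\bar k$ and party $j$ uses only positive pairs in rounds $0,\dots,k$.

We show by induction that party $i$ also uses only positive pairs in regular rounds. While this holds, Lemma 2(1) bounds the slow steps by $O(\gamma\eta)$, so their sum is $O(\eta)$. Lemma 1 and (6) then give, in round $k$,
$$\varphi_i=0.9e^{-R\gamma k}+O(\eta)\ge0.78,\qquad\varphi_j=O(\eta),\qquad z_i=\varphi_i-0.9+O(\eta),$$
and
$$\begin{aligned}g^i_k&=(1+0.9z_i)(K,1)+O(\eta),&\quad y^i_k&=-0.9\gamma R_k\varphi_i\,[(K,1)+O(\eta)],\\ g^j_k&=\big(K(0.1+z_i),\,0.1\big)+O(\eta),&\quad y^j_k&=-\gamma R_k\varphi_i\,[(K,0)+O(\eta)].\end{aligned}\tag{7}$$
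Here $R_k=R$ for $k\ge1$, and $1/2\le R_0\le6$. In particular, the gradients stay bounded, and $y^i_k$ is within angle $O(\eta)$ of $-g^i_k$. Since $\cos(s^i_k,-g^i_k)\ge1/14$, the next pair of party $i$ is positive. This completes the induction.

Let $k\ge1$, and let round $k+1$ be regular. By (7), $\gamma g^i_{k+1}=-a\,y^i_k+O(\gamma\eta)$ for some $0<a\le0.72$. Parts 1 and 2 of Lemma 2 give $\|s^i_{k+1}\|\le\frac34\|s^i_k\|$. For party $j$ we have $\|g^j_{k+1}\|\le0.11K$ and $\|y^j_k\|\ge1.5\gamma K$, so part 1 gives $\|s^j_{k+1}\|\le\frac34\|s^j_k\|$. Thus, in regular rounds,
$$\|s^i_k\|+\|s^j_k\|=O\big(\gamma\eta(3/4)^k\big).\tag{8}$$

The slow parties therefore move by only $O(\gamma)$ in total. Initially $\varphi_j=K\tau+O(\eta^2)$, so Lemma 1 now gives
$$\varphi_j=K\tau e^{-R'\gamma k}+O(\eta^2).\tag{9}$$
Put $k_1=\lceil\gamma^{-1/2}\rceil$. For regular $k\ge k_1$, Lemma 1 and (8) also give
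$$-y^j_k/\gamma=R\varphi_i\,(K,0)+0.9R'\varphi_j\,(K,1)+O(\gamma).\tag{10}$$

*Step 3: the first non-positive pair is almost orthogonal.* In this step and the next, unmarked vectors belong to party $j$. Put
$$b_k=\cos(s_k,y_k),\qquad p_k=\cos(-g_{k+1},y_k).$$
For $k\le2k_1$, (7) shows that $y_k$ is within angle $1/K+O(\eta)<1/14$ of $-g_k$. So $b_k>0$ and $p_k>1/2$ in these rounds.

For regular $k\ge k_1$, the direction of $y_k$ changes by $O(\gamma)$ per round, by (10). Since $\|g_k\|\ge0.09$, the direction of $g_k$ and the number $p_k$ also change by $O(\gamma)$ per round. By (8), the floor is inactive on positive pairs. Hence, if round $k+1$ is regular, Lemma 2(4) gives
$$b_{k+1}=\kappa_kp_k+e_k+O(\gamma),\qquad\tfrac1{14}\le\kappa_k\le14,\qquad|e_k|\le(1+14|p_k|)\min\{b_k/2,3b_k^3\}.\tag{11}$$
In particular, $|b_{k+1}|\le b_k/2+21|p_k|+O(\gamma)$. Iterating this inequality yields
$$|b_k|=O(|p_k|+\gamma)\qquad\text{for regular }k\ge2k_1.\tag{12}$$

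For a sufficiently large absolute constant $C$, the following two implications hold whenever $k\ge2k_1$ and round $k+1$ is regular.

- If $p_k\ge C\gamma$, then $b_{k+1}>0$. This follows from Lemma 2(3), because $\cos(-g_{k+1},s_k)\ge1/15$.
- If $-\sqrt\gamma\le p_k\le-C\gamma$, then $b_{k+1}<0$. This follows from (11), because (12) gives $e_k=O(\gamma^{3/2})$.

If $b_k$ were positive for all $k<\bar k$, then (7) would give $p_{\bar k-1}<-1/2$. But $p_k$ moves in steps of $O(\gamma)$, so the second implication would have applied earlier. Hence there is a first $k^*<\bar k$ with $b_{k^*}\le0$.

The first implication gives $p_{k^*-1}<C\gamma$. By the second, $k^*-1$ is no later than the first index at which $p_k\le-C\gamma$. Together with (12), this proves
$$|p_{k^*}|+|b_{k^*}|=O(\gamma).\tag{13}$$

*Step 4: the long step.* In round $k^*+1$, party $j$ uses the pair $(s,y)=(s_{k^*},y_{k^*})$ with $\Gamma=1/\eta$. By (8) and (13), the number $D$ in (5) satisfies
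$$D=\frac{1-c}{c}\cdot\frac{\sqrt{1-b_{k^*}^2}}{|b_{k^*}|+\|s\|/(\eta\|y\|)}=\Omega(1/\gamma).$$
Its step is therefore
$$s_{k^*+1}=\gamma\eta D^2\big[(-e_1^\top g_{k^*+1})\,e_1+O(\gamma)\big].$$
Here $-e_1^\top g_{k^*+1}\ge\|g_{k^*+1}\|/15$. So the step has length $\Omega(\eta/\gamma)$. By (13), it is orthogonal to $y$ and parallel to $-g_{k^*+1}$, up to angles $O(\gamma)$.

Equations (7) and (13) show that $z_i=-0.1+O(\eta)$ at this time. Hence $e^{-R\gamma k^*}=8/9+O(\eta)$ and $g_{k^*+1}=(0,0.1)+O(\eta)$. Reading the direction of $y$ from (9) and (10), we obtain
$$s_{k^*+1}=-\Lambda(\tau',1),\qquad\Lambda=\Omega(\eta/\gamma),\qquad\tau'=-\frac{R'}{R}\Big(\frac89\Big)^{(R'-R)/R}\tau+O(\eta^2).\tag{14}$$

*Step 5: the cycle closes.* The coefficient of $\tau$ in (14) has absolute value $\sqrt2$ when $i=1$ and $3^{-1/3}$ when $i=2$. We have
$$\sqrt2\,l_1<l_2\qquad\text{and}\qquad3^{-1/3}\,l_2<0.992\,l_1.$$
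For small $\eta$, it follows that $|\tau'|\le0.995\,l_j\eta$.

In round $k^*+1$, party $i$ still uses a positive pair and moves by $O(\gamma)$. The fast parties move by $O(\gamma\Lambda)$, by Lemma 1. After division by $-\Lambda$, the new model has $(u_j,v_j)=(\tau',1)+O(\gamma/\eta)$, and all its other coordinates are $O(\gamma/\eta)$. For small $\gamma_0$, this gives the first two conditions of position $j$.

It remains to check the two new pairs. For party $j$, the gradient difference equals its positive definite diagonal Hessian block applied to its step, plus $O(\gamma\Lambda)$. That pair is therefore positive. For party $i$, the gradient difference is $-0.1\Lambda[(K,1)+O(\eta)]$. This is within angle $O(\eta)$ of $-g^i_{k^*+1}$, so that pair is positive by Lemma 2(1).

The run is thus in position $j$ after $k^*+2\le1/\gamma$ rounds, and the argument repeats forever. In position $i$, the value of $F$ is within constant factors of $v_i^2$. So each phase multiplies $F$ by $\Omega(\eta^2/\gamma^2)$. During a phase, $v_i$ changes by only an $O(\gamma)$ fraction. Hence $f(w_t)\to\infty$. ∎

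## Appendix B: Proof of Theorem 2

We first show that old pairs have little effect when all directions are close to one axis.

**Lemma 3.** *Consider a party with two features. Suppose every stored pair has $s\parallel(1,t)$ and $\hat y\parallel(1,\hat t)$ with $t,\hat t=O(\eta)$, and $0<\|s\|^2/s^\top\hat y=O(1/\Gamma_k)$. Then, in terms of the newest pair,*
$$H_k=\frac{ss^\top}{s^\top\hat y}+\frac{1+O(\eta^2)}{\Gamma_k}\binom{-\hat t}{1}\binom{-\hat t}{1}^{\!\top}$$
*as $\eta\to0$. The implied constant depends only on $m$ and on the constants in the hypotheses.*

*Proof.* In the plane, $I-\hat ys^\top/s^\top\hat y=\binom{-t}{1}\binom{-\hat t}{1}^\top/(1+t\hat t)$. So (3) maps $H$ to
$$\frac{ss^\top}{s^\top\hat y}+\frac{\beta}{(1+t\hat t)^2}\binom{-\hat t}{1}\binom{-\hat t}{1}^{\!\top},\qquad\beta=\binom{-t}{1}^{\!\top}H\binom{-t}{1}.$$
For the oldest pair, $\beta=(1+t^2)/\Gamma_k$. Passing to the next pair replaces $\beta$ by $(1+O(\eta^2))\beta+O(\eta^2/\Gamma_k)$. There are at most $m$ pairs. ∎

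**Proof of Theorem 2.** Multiplying $f$, $\Gamma_0$ and $\delta$ by the same constant does not change the iterates. So we may assume $\Gamma_0=1\ge\delta$.

Let $\eta>0$ be small. The constants in $O(\cdot)$ may depend on $\gamma$, $m$ and $\delta$, but not on $\eta$ or $k$. We write $x\approx x'$ for $x=(1+O(\eta))x'$, componentwise for vectors.

*Step 1: the problem.* The slow party holds $(v,u)$ and the fast party holds $z$. With $\mu=\eta^3$, let
$$f=\tfrac12\big(\sqrt\mu\,u+\sqrt{1/2-\mu}\;z\big)^2+\tfrac\mu2(v^2+u^2+z^2).$$
The fast party has curvature $1/2>c\delta$. Put $\chi=\sqrt{\mu(1/2-\mu)}$ and $\mu'=2\mu-2\chi^2\in[\mu,2\mu]$, and use the coordinates
$$G=\mu v,\qquad\xi=\mu'u,\qquad\zeta=2\chi\,\partial f/\partial z.$$
The slow party's gradient is $(G,\zeta+\xi)$, and
$$f=\frac{G^2}{2\mu}+\frac{\xi^2}{2\mu'}+\frac{\zeta^2}{4\chi^2}.\tag{15}$$

A subscript $k$ refers to the start of round $k$. Let $r_k=\xi_k/\zeta_k$. We start from $G_0=1$ and $\zeta_0=\eta$, and choose $r_0\in[-\eta,\eta]$ in Step 3.

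*Step 2: the dynamics while $|r_k|\le\eta$.* Write the slow party's gradient as $G_k(1,p_k)$ and its step as $-\sigma_k(1,t_k)$. Let $Q_k=\Gamma_k/\Gamma_{k-1}$. Put $\varrho_k=1$ for standard damping and $\varrho_k=Q_k$ for lagged damping. Define
$$\omega_0=0,\qquad\lambda_0=(1-\gamma/2)(1-\gamma),$$
and, for $k\ge1$,
$$\omega_k=(\varrho_k-1)\,t_{k-1}/p_k,\qquad\lambda_k=(1-\gamma)^2.$$

We claim that, as long as $|r_0|,\dots,|r_k|\le\eta$,
$$\begin{gathered}0<\zeta_k\le\eta,\qquad\Gamma_k\zeta_k^2\ge\eta^2/2,\qquad0<\sigma_k\le1/\Gamma_k,\qquad\zeta_k/10\le t_k\le2\zeta_k,\\0\le\omega_k\le0.52,\qquad6/5\le Q_k\le2\quad(k\ge1),\end{gathered}\tag{16}$$
and
$$\sigma_kt_k\approx\gamma(1+\omega_k)\zeta_k/\Gamma_k.\tag{17}$$
Both hold for $k=0$, where $\sigma_0=\gamma$ and $t_0=p_0$. Assume them up to index $k$. The constant in (17) at index $k+1$ will be derived from the numerical bounds in (16) alone, so it does not grow with $k$.

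By (16), $\mu\sigma_k\le2\eta\zeta_k^2$ and $G_{k+1}=1-\mu\sum_{j\le k}\sigma_j=1-O(\eta^3)$. The slow step changes $\xi$ and $\zeta$ by $O(\mu\sigma_kt_k)=O(\eta^3\zeta_k)$. The fast party thus always measures $y/s=1/2+O(\eta^3)>c\delta$. It never damps, so Lemma 1 applies under both forms of damping. Computing round $0$ directly, we obtain
$$\zeta_{k+1}=(1+O(\eta^3))\lambda_k\zeta_k,\qquad r_{k+1}=r_k/\lambda_k+O(\eta^3).\tag{18}$$

The slow party's gradient difference is $y_k=-(\mu\sigma_k,Y_k)$ with $Y_k\approx(1-\lambda_k)\zeta_k$. Since $\mu\sigma_k=O(\eta\,t_kY_k)$, the pair is positive and $\|y_k\|^2/s_k^\top y_k\approx Y_k/(\sigma_kt_k)$. By (17), this exceeds $\Gamma_k\ge\delta$, and
$$Q_1\approx\frac{3-\gamma}{2},\qquad Q_{k+1}\approx\frac{2-\gamma}{1+\omega_k}\quad(k\ge1).\tag{19}$$
Recall that $\omega_k=0$ for standard damping. Thus $6/5\le Q_{k+1}\le2$ in both cases.

We have $Q_1\lambda_0^2>0.8$. For $k\ge1$, the quantity $\Gamma_k\zeta_k^2$ increases, because
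$$(2-\gamma)(1-\gamma)^4\ge\begin{cases}16848/16807>1&\text{if }\gamma\le1/7,\\1.58>1.52&\text{if }\gamma\le1/20.\end{cases}$$
This proves the first two bounds in (16) at index $k+1$.

Next consider a stored pair $j\le k$, and abbreviate $\Gamma=\Gamma_{j+1}$ and $\varrho=\varrho_{j+1}$. We have just seen that $y_j=-\Gamma\sigma_j\big(O(\eta^3),(1+O(\eta))t_j\big)$. So damping is active with $\theta=1-c+O(\eta^2)$, and
$$\hat y_j\approx-\Gamma\sigma_j\Big(\frac c\varrho,\ \Big(\frac c\varrho+1-c\Big)t_j\Big).$$
Since $\Gamma_{k+1}\le2^m\Gamma_{j+1}$, Lemma 3 applies, with $\hat t_j\approx(1+(1-c)\varrho/c)\,t_j$.

Suppose $|r_{k+1}|\le\eta$, so that $p:=p_{k+1}\approx\zeta_{k+1}$ and $t_k=O(p)$. With $\varrho=\varrho_{k+1}$, Lemma 3 gives
$$\Gamma_{k+1}H_{k+1}\binom1p=\binom{\varrho/c+O(\eta)}{\varrho t_k/c+p-\hat t_k+O(\eta p)}\approx\binom{\varrho/c}{(1+\omega_{k+1})p}.$$
This proves (17) at index $k+1$. It also gives
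$$\sigma_{k+1}\approx\frac{\gamma\varrho}{c\,\Gamma_{k+1}},\qquad t_{k+1}\approx\frac{c(1+\omega_{k+1})}{\varrho}\,\zeta_{k+1}.\tag{20}$$

For lagged damping, (19) and the previous instance of (20) yield
$$\omega_1\approx\frac1{2-\gamma}<0.513,\qquad\omega_{k+1}\approx\frac{c\,(1-\gamma-\omega_k)}{(1-\gamma)^2Q_k}\in(0,0.3)\quad(k\ge1).$$
So $0\le\omega_{k+1}\le0.52$ in both cases. The remaining bounds in (16) follow from (20), which completes the induction.

*Step 3: the starting point.* We use a standard shooting argument. Let $I_0=[-\eta,\eta]$. Suppose $I_k$ is a closed interval of values of $r_0$ on which $|r_0|,\dots,|r_k|\le\eta$, with $r_k=-\eta$ at one endpoint and $r_k=\eta$ at the other.

By Step 2, the same branches of the update are used throughout $I_k$, and no denominator vanishes. So $r_{k+1}$ is continuous on $I_k$. By (18), it is below $-\eta$ at one endpoint and above $\eta$ at the other. Hence some closed subinterval $I_{k+1}\subset I_k$ has the same properties at index $k+1$.

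Choose $r_0\in\bigcap_kI_k$. Then (16) holds forever. So $\zeta$ and $\xi$ tend to zero, while $G$ decreases to a limit $1-O(\eta^3)$. The iterates therefore converge, and (15) gives $f(w_t)\ge(1-O(\eta^2))f(w_0)$ for all $t$. Taking $\eta$ small proves the theorem. ∎

## Appendix C: Proof of Theorem 3

The rescaled matrices need not be bounded below, but their condition numbers are bounded for every input.

**Lemma 4.** *The rescaled update satisfies*
$$\frac{I}{(1+4m)\Gamma_k}\preceq H_k\preceq\frac{23^m I}{\Gamma_k}.$$

*Proof.* By (4) and the damping, each normalized pair $(s,\tilde y)$ satisfies $\|\tilde y\|\le\|s\|$ and $s^\top\tilde y\ge c\|s\|^2$. So (3) turns a matrix of norm at most $M\ge1$ into one of norm at most $(1+1/c)^2M+1/c\le23M$.

The inverse $B$ is updated to $B-Bss^\top B/s^\top Bs+\tilde y\tilde y^\top/s^\top\tilde y$. Its norm therefore grows by at most $1/c<4$ per pair. ∎

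**Proof of Theorem 3.** Let $g_t$ be the block gradient read for update $t$, let $s_t$ be the step, and put $\Delta_t=-g_t^\top s_t$. With $C_m=(1+4m)23^m$, Lemma 4 and the bound on $\gamma$ give
$$\Delta_t\ge L(2\tau_1+1)\|s_t\|^2,\qquad\Delta_t\ge\|g_t\|\,\|s_t\|/C_m.\tag{21}$$

We begin with the usual descent estimate for asynchronous methods (Bertsekas and Tsitsiklis, 1989). Assumptions 1 and 2 imply
$$f(w_{t+1})\le f(w_t)-\Delta_t+\frac L2\|s_t\|^2+L\|s_t\|\sum_{u=\max\{0,t-\tau_1\}}^{t-1}\|s_u\|.$$
Summed over $t\le T$, the last two terms are at most $L(\tau_1+\frac12)\sum_{t\le T}\|s_t\|^2\le\frac12\sum_{t\le T}\Delta_t$. Hence $\sum_t\Delta_t<\infty$, the steps tend to zero, and $f(w_t)$ converges. By strong convexity, the iterates are bounded.

Let $\bar w$ be a limit point, and let $J$ be the set of parties whose block gradient at $\bar w$ is nonzero. Choose a ball around $\bar w$ and a number $\epsilon>0$ such that these block gradients have norm at least $2\epsilon$ on the ball.

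Let $t_0\to\infty$ along a subsequence with $w_{t_0}\to\bar w$. From time $t_0$ until the first exit from the ball, the parties in $J$ read gradients of norm at least $\epsilon$. By (21), their total movement up to and including that exit is at most $(C_m/\epsilon)\sum_{t\ge t_0}\Delta_t=o(1)$. Only their blocks contribute to $\nabla f(\bar w)^\top(w_t-\bar w)$. Thus, uniformly over this period,
$$\frac\mu2\|w_t-\bar w\|^2\le f(w_t)-f(\bar w)-\nabla f(\bar w)^\top(w_t-\bar w)=o(1).$$
So no exit occurs for large $t_0$, and $w_t\to\bar w$.

Suppose that $J$ contains a party, and index its updates by its local counter $k$. Its gradients converge to a nonzero vector, so $y_k\to0$ and $s_k\ne0$ for large $k$. Lemma 4 and (4) give, for all large $k$,
$$\|s_k\|\ge\frac{\gamma\epsilon}{1+4m}\min\Big\{\frac1\delta,\frac{\|s_{k-1}\|}{\|y_{k-1}\|}\Big\}\ge\min\Big\{\frac{\gamma\epsilon}{(1+4m)\delta},\ 2\|s_{k-1}\|\Big\}.$$
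This contradicts $s_k\to0$. Hence $J$ is empty and $\bar w=w^*$. ∎
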